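# A Complete Classification of Stable Discrete-Time Hypercomplex-Valued Hopfield Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

De Castro and Valle showed that Hopfield-type networks with Hermitian weights have an energy function when the number system is real-part associative and the activation is a $\mathcal B$-projection function. We prove a converse and determine all stable models. The setting is any finite-dimensional real algebra, any linear involution, and any bounded activation function that is continuous on a dense open domain. We show that all Hermitian networks are free of asynchronous cycles if and only if the algebra has a flag of subspaces on each of whose layers the activation is either feedforward or the gradient of a convex function with respect to an invariant bilinear form. The same condition characterizes the period-two property of synchronous updates and, for multistate neurons, the existence of stationary states. With the natural conjugation and a state set not contained in a hyperplane, stability forces real-part associativity. On the complex numbers, quaternions, and octonions, the stable activations are exactly the gradients of convex or concave functions. We also disprove a recent convergence conjecture for networks with phase and magnitude quantization.

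**Keywords:** Hopfield neural network, hypercomplex-valued neural network, stability analysis, cyclic monotonicity, Cayley-Dickson algebra.

## 1. Introduction

A Hopfield neural network can serve as an associative memory or an optimizer because symmetric weights prevent it from oscillating, whatever their values (Hopfield, 1982). A *hypercomplex-valued Hopfield neural network* (HHNN) replaces real states and weights by elements of a real algebra. Designing such a model means choosing the algebra, an involution relating $w_{ij}$ to $w_{ji}$, and an activation function. The basic question is which choices retain Hopfield's guarantee.

### 1.1. A Short Literature Review on Stability

For many years this question was treated one model at a time, for instance for complex numbers (Jankowski et al., 1996) and dual numbers (Kobayashi, 2018). Some natural quaternionic models turned out to be unstable (Valle and de Castro, 2018).

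De Castro and Valle (2020) unified the positive results. They introduced real-part associative number systems and $\mathcal B$-projection functions, and proved that these hypotheses give a strictly decreasing energy. They described their systems as among the most general on which a Hopfield-type network can be analyzed, but did not show that either hypothesis is needed. Later work covers recurrent correlation networks (Valle and Lobo, 2020) and structured complex weights (Garimella et al., 2025). Ramamurthy et al. (2025) conjectured convergence for activations that quantize both phase and magnitude.

Convexity has a longer history as a sufficient condition. Poljak and Turzík (1986) extended the period-two theorem of Goles and Olivos (1980) to gradients of convex functions; see also Goles and Martínez (1990). Related hypotheses appear in continuous time in Kuroe et al. (2003) and Krotov and Hopfield (2021). We know of no converse to these results.

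There are analogous converses in other areas. Harks and Klimm (2012) characterize the cost functions for which all weighted congestion games have pure equilibria. Kharitenko and Scherer (2022) use duality to prove that the Zames-Falb stability test is exact after a lifting. They fix a linear system and construct a destabilizing nonlinearity. Here the nonlinearity is given, and the linear system must be built from Hermitian weights in the given algebra.

### 1.2. Contributions and Organization of the Paper

Theorem 1 gives a necessary and sufficient condition for stability on every hypercomplex number system, including those with zero divisors and those that are not associative. Theorem 2 shows how sharply stability can fail. If the states are not confined to a hyperplane and the activation has no convex potential of the required kind, then Hermitian networks reproduce *every* periodic sequence of states. Corollary 1 then derives the hypotheses of de Castro and Valle from their conclusion.

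The main step treats a periodic orbit as a linear system of equations for the weights. This system has only finitely many obstructions, however many neurons are used, and they are additive over neurons. Either further neurons cancel them exactly, or a separating hyperplane exists, and we show that such a hyperplane yields an energy. Obtaining a potential by separation from the impossibility of certain cycles is an idea from thermodynamics (Feinberg and Lavine, 1983).

Section 2 introduces invariant forms, and Section 3 states the classification. Section 4 contains examples and Section 5 concluding remarks. The two theorems are proved in the appendix.

## 2. Hypercomplex Numbers and Invariant Forms

A *hypercomplex number system* $\mathbb H$ is a finite-dimensional real algebra with a basis $1,\mathbf i_1,\dots,\mathbf i_n$, where $1$ is the identity. The product is only assumed to be bilinear. We write $\operatorname{Re}\{p\}$ for the coefficient of $1$ in $p$, and $\bar p=2\operatorname{Re}\{p\}-p$ for the *natural conjugate*.

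Throughout, $\tau:\mathbb H\to\mathbb H$ is linear and $\tau\circ\tau$ is the identity. It is a *reverse-involution* if also $\tau(pq)=\tau(q)\tau(p)$, in which case $\tau(1)=1$. A system with a reverse-involution is *real-part associative* if $\operatorname{Re}\{(pq)r\}=\operatorname{Re}\{p(qr)\}$ for all $p,q,r$.

For a real subspace $V\subseteq\mathbb H$, let $\mathbb HV$ be the span of the products $wx$ with $w\in\mathbb H$ and $x\in V$.

**Definition 1 (Invariant form).** An *invariant form on $V$* is a bilinear map $\mathcal B:V\times\mathbb HV\to\mathbb R$ such that
$$\mathcal B(x,wy)=\mathcal B(y,\tau(w)x),\qquad x,y\in V,\ w\in\mathbb H. \tag{1}$$
Its *kernel* is $\ker\mathcal B=\{x\in V:\mathcal B(x,\cdot)=0\}$.

By (1), every $\mathcal B(x,\cdot)$ vanishes on $\mathbb H\ker\mathcal B$.

**Proposition 1.** *Let $\tau$ be a reverse-involution. The invariant forms on $\mathbb H$ are exactly the forms $\mathcal B_\lambda(p,q)=\lambda(\tau(p)q)$, where $\lambda:\mathbb H\to\mathbb R$ is linear and*
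$$\lambda(\tau(p))=\lambda(p),\qquad \lambda((pq)r)=\lambda(p(qr)),\qquad p,q,r\in\mathbb H. \tag{2}$$
*These forms are symmetric, and their kernels are left ideals.*

*Proof.* Let $\mathcal B$ be invariant and put $\lambda=\mathcal B(1,\cdot)$. Taking $w=1$ in (1) gives symmetry, so the kernel is a left ideal by the observation above. Next, $\lambda(\tau(p)q)=\mathcal B(q,p)=\mathcal B(p,q)$, and $q=1$ gives $\lambda\circ\tau=\lambda$. Finally,
$$\lambda((pq)r)=\mathcal B(r,\tau(q)\tau(p))=\mathcal B(\tau(p),qr)=\lambda(p(qr)).$$
Conversely, (2) gives $\lambda(\tau(x)(wy))=\lambda((\tau(x)w)y)=\lambda(\tau(y)(\tau(w)x))$. ∎

If $\lambda(1)\neq0$, we can choose the hyperimaginary units in $\ker\lambda$. The second identity in (2) is then real-part associativity.

## 3. Hypercomplex Hopfield Neural Networks

**Definition 2 (Activation function).** An *activation function* is a bounded continuous map $f:\mathcal D\to\mathbb H$, where $\mathcal D$ is open and dense in $\mathbb H$. Its set of states is $\mathcal S=f(\mathcal D)$. We call $f$:

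- *full* if $\mathcal S$ lies in no affine hyperplane;
- *multistate* if $\mathcal S$ is finite and the level sets of $f$ are semialgebraic;
- *scale-invariant* if $tv\in\mathcal D$ and $f(tv)=f(v)$ for all $v\in\mathcal D$ and $t>0$.

Jumps are allowed outside $\mathcal D$. The complex signum function, the split-sign function, $v/|v|$, and all bounded sigmoids are activation functions.

A *network* consists of finitely many neurons, thresholds $b_i\in\mathbb H$, and weights satisfying $w_{ij}=\tau(w_{ji})$ and $w_{ii}=0$. It is *threshold-free* if all $b_i=0$. In a state $\mathbf x\in\mathcal S^N$, neuron $i$ has activation potential
$$v_i=\sum_j w_{ij}x_j+b_i .$$
Updating neuron $i$ replaces $x_i$ by $f(v_i)$ if $v_i\in\mathcal D$, and leaves it unchanged otherwise. A state is *stationary* if no update changes it.

A *cycle* is a non-constant sequence of states, produced by single-neuron updates, that returns to its starting point. We call $f$ **stable** if no network has a cycle. The *synchronous map* $\mathbf x\mapsto(f(v_i))_i$ is defined at the states where all $v_i\in\mathcal D$.

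**Remark 1.** When $\mathcal S$ is finite, stability is equivalent to convergence of all asynchronous trajectories. When $\mathcal S$ is infinite, convergence implies stability, so our necessary conditions are also necessary for convergence. We do not claim the reverse implication in that case.

### 3.1. Energy Flags

For a subspace $U$, put
$$\Delta(U)=\operatorname{span}\{f(p)-f(q):p,q\in\mathcal D,\ p-q\in U\}.$$
Call $V$ *$f$-closed* if $\Delta(\mathbb HV)\subseteq V$. This means that state changes in $V$ can cause only state changes in $V$.

A *$V$-loop* of length $m$ is a sequence $p=(p_t)_{t\in\mathbb Z_m}$ in $\mathcal D$ that lies in one coset $c+\mathbb HV$. If $V$ is $f$-closed and $\mathcal B$ is an invariant form on $V$, the *work* of the loop is
$$\Lambda_{\mathcal B}(p)=\sum_t\mathcal B\big(f(p_t)-f(p_{t-1}),\,p_t-c\big). \tag{3}$$
It does not depend on the choice of $c$ in the coset.

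**Definition 3 (Energy form).** An *energy form* on an $f$-closed subspace $V$ is a nonzero invariant form for which every $V$-loop has nonnegative work.

This condition is cyclic monotonicity. It holds exactly when, on each coset of $\mathbb HV$, the map $p\mapsto\mathcal B(f(p)-f(c),\cdot)$ is the differential of a convex function (see Lemma 1).

**Definition 4 (Energy flag).** An *energy flag* is a chain of $f$-closed subspaces
$$\mathbb H=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_r=\{0\}$$
such that each $k<r$ satisfies one of the following:

- $\Delta(\mathbb HV_k)\subseteq V_{k+1}$ (a *feedforward layer*);
- $V_{k+1}$ is the kernel of an energy form on $V_k$ (an *energy layer*).

### 3.2. Classification of Stable HHNNs

**Theorem 1.** *For every $\mathbb H$, $\tau$, and activation function $f$, the following are equivalent.*

*(a) $f$ is stable.*

*(b) No network has a cycle when its neurons are updated in the fixed order $1,\dots,N,1,\dots,N,\dots$*

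*(c) In every network, every periodic orbit of the synchronous map has period one or two.*

*(d) $f$ has an energy flag.*

*If $f$ is multistate, they are also equivalent to:*

*(e) Every network has a stationary state.*

Thus a multistate model without an energy flag cannot be repaired by any schedule, deterministic or random, that keeps updating all neurons.

**Theorem 2.** *Let $\tau$ be a reverse-involution and let $f$ be full. Exactly one of the following holds.*

*(I) There are a nonzero $\lambda$ satisfying (2) and a convex function $\varphi:\mathbb H\to\mathbb R$ such that $d\varphi(v)=\mathcal B_\lambda(f(v),\cdot)$ for all $v\in\mathcal D$.*

*(II) For every $m$, every periodic sequence in $\mathcal S^m$ is the trajectory of $m$ of the neurons in a synchronous periodic orbit of some network.*

*In case (II), some threshold-free network has a non-constant periodic trajectory under a periodic asynchronous schedule that visits every neuron.*

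De Castro and Valle (2020) call $f$ a *$\mathcal B$-projection function* if $\mathcal B(f(v),v)>\mathcal B(s,v)$ for all $v\in\mathcal D$ and $s\in\mathcal S\setminus\{f(v)\}$. Their networks are threshold-free. The next corollary is a converse to their theorem.

**Corollary 1.** *Let $\tau$ be a reverse-involution and let $f$ be full. Suppose that $f$ is stable, or that all trajectories of threshold-free networks converge under every periodic asynchronous schedule visiting every neuron. Then (I) holds. Moreover:*

1. *If $\tau$ is the natural conjugation, then $\lambda$ is a multiple of $\operatorname{Re}$, and $\mathbb H$ is real-part associative.*
2. *If $\mathbb H$ has no nonzero proper left ideal, then $\mathcal B_\lambda$ is nondegenerate.*
3. *If $\mathcal B_\lambda$ is nondegenerate and $f$ is scale-invariant, then $f$ is a $\mathcal B_\lambda$-projection function.*

*Conversely, (I) with $\mathcal B_\lambda$ nondegenerate implies that $f$ is stable.*

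*Proof.* Theorem 2 gives (I). If $\lambda(\bar p)=\lambda(p)$ for all $p$, then $\lambda$ vanishes on every hyperimaginary unit, which proves item 1. Item 2 follows from Proposition 1.

For item 3, convexity gives $\mathcal B_\lambda(f(v)-f(u),tv-u)\ge0$ for $u,v\in\mathcal D$ and $t>0$. Letting $t\to\infty$ shows that $f(v)$ attains $h(v)=\sup_{s\in\mathcal S}\mathcal B_\lambda(s,v)$. The convex function $h$ thus has a continuous selection of subgradients on $\mathcal D$, so it is differentiable there. Every maximizer $s$ gives a subgradient $\mathcal B_\lambda(s,\cdot)$, and hence equals $f(v)$.

For the converse, $\mathbb H\supsetneq\{0\}$ is an energy flag. ∎

## 4. Examples

### 4.1. HHNNs on Cayley-Dickson Algebras

**Corollary 2.** *Let $\mathbb H$ be a Cayley-Dickson algebra with the natural conjugation. A full activation function is stable if and only if $f=\pm\nabla\varphi$ on $\mathcal D$ for a convex $\varphi:\mathbb H\to\mathbb R$. For the real numbers, complex numbers, quaternions, and octonions, fullness is not needed.*

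*Proof.* These algebras are real-part associative, and $\operatorname{Re}\{\bar pq\}$ is the Euclidean inner product (de Castro and Valle, 2020, Example 3). Hence $\pm\nabla\varphi$ has an energy flag with one layer. Necessity for full $f$ follows from Corollary 1.

In the four division algebras, $\mathbb HV=\mathbb H$ for every $V\ne\{0\}$. Let $\mathcal B$ be an invariant form on $V$ and let $0\ne x\in V$. Taking $y=x$ in (1) shows that $\mathcal B(x,\cdot)$ vanishes on $\{wx:\bar w=-w\}=x^\perp$. By linearity in $x$, the form is a constant multiple of the inner product. The last layer of an energy flag therefore shows that $f$ is constant or that $f-f(c)=\pm\nabla\varphi$. The constant $f(c)$ can be absorbed into $\varphi$. ∎

When $\mathcal S$ is finite, $\varphi$ is a maximum of finitely many affine functions. The boundary between two states $s$ and $s'$ must then be flat and perpendicular to $s-s'$.

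Fullness is needed beyond the octonions. For a sedenion zero divisor $x$, choose a nonzero linear functional $\ell$ vanishing on $\mathbb Hx$. Then $f(v)=\sin(\ell(v))\,x$ is not a gradient. It is nevertheless stable, because $\mathbb H\supsetneq\mathbb Rx\supsetneq\{0\}$ has two feedforward layers.

### 4.2. Complex-Valued Networks with Phase and Magnitude Quantization

Ramamurthy et al. (2025) consider
$$\operatorname{CoSign}_{Q,R,K}(z)=\min\{Q,\,1+\lfloor |z|/R\rfloor\}\,\operatorname{csign}_K(z),$$
where $\operatorname{csign}_K(z)$ is the $K$th root of unity nearest in phase to $z$. They conjecture convergence for Hermitian weights with nonnegative diagonal.

For $Q\ge2$ this activation has circular boundaries, so the conjecture is false by Corollary 2. In fact, two neurons suffice. Put $a=Re^{\mathbf i\pi/(2K)}$ and
$$v_1=a+\mathbf i\varepsilon\,(x_2-\tfrac32),\qquad v_2=a-\mathbf i\varepsilon\,(x_1-\tfrac32).$$
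For small $\varepsilon>0$, all potentials are near $a$, so all outputs lie in $\{1,2\}$. Since $\operatorname{Re}\{\bar a\mathbf i\}>0$, the updates on $\{1,2\}^2$ are $x_1\leftarrow x_2$ and $x_2\leftarrow3-x_1$. This network has no stationary state. For $K\ge3$ the activation is full, and Corollary 1 shows that the conjecture also fails without thresholds.

### 4.3. Deformed Quaternions

Keep the multiplication table of the quaternions, except that $\mathbf{ij}=-\mathbf{ji}=\gamma\mathbf k$. The natural conjugation is still a reverse-involution, but
$$\operatorname{Re}\{(\mathbf{ij})\mathbf k\}=-\gamma,\qquad \operatorname{Re}\{\mathbf i(\mathbf{jk})\}=-1.$$
For every $\gamma\neq1$, however close to $1$, *every* full activation function falls under case (II) of Theorem 2.

### 4.4. Dual-Numbered Networks

Let $\mathbf i^2=0$, and let $\tau$ be the identity or the natural conjugation. Consider an activation function
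$$f(v_0+v_1\mathbf i)=g(v_0)+h(v_0,v_1)\,\mathbf i,$$
where $g$ is nondecreasing and $h$ is nondecreasing in $v_1$. It has the energy flag $\mathbb H\supsetneq\mathbb R\mathbf i\supsetneq\{0\}$, with forms $x_0v_0$ and $x_1v_1$.

For the split-sign function, two layers are necessary. Every invariant form on $\mathbb H$ satisfies $\mathcal B(\mathbf i,\mathbf i)=\mathcal B(1,\tau(\mathbf i)\mathbf i)=0$. Loops of length two between the first and fourth quadrants then force $\mathcal B(\mathbf i,1)=0$ for an energy form. So the flag in Theorem 1 cannot be replaced by a single form.

### 4.5. Networks with Matrix Weights

The proof of Theorem 1 never multiplies two weights. It uses only that a vector space of weights with a linear involution acts bilinearly on the states. It therefore applies to states in $\mathbb R^d$ with arbitrary matrix weights $w_{ij}=w_{ji}^{\mathsf T}$.

The argument of Corollary 2, with skew-symmetric $w$, shows that (a)–(c) then hold exactly when $f=\pm\nabla\varphi$ with $\varphi$ convex. This is a converse to the period-two theorem of Poljak and Turzík (1986).

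## 5. Concluding Remarks

For bounded activations and zero self-feedback, the energy method is complete once it is applied layer by layer: it proves the stability of every model that is stable. Real-part associativity and $\mathcal B$-projection functions, introduced to make an energy computation work, are forced by the dynamics under the conditions of Corollary 1.

We have not treated unbounded activations or continuous time. It would also be useful to bound the size of the smallest oscillating network of an unstable model.

## Appendix – Proofs of Theorems 1 and 2

### A.1. The Implications (d) ⇒ (a) ⇒ (b) ⇒ (c)

Let $g$ map a subset of a finite-dimensional affine space to linear functionals. It is *cyclically monotone* if $\sum_t g(p_t)(p_t-p_{t+1})\ge0$ for all finite cyclic sequences, and *monotone* if this holds for sequences of length two. By Rockafellar (1970, Theorem 24.8), a cyclically monotone map is a selection of subgradients of a convex function. That function is a supremum of affine functions with slopes in the range of $g$, so it is finite everywhere when $g$ is bounded.

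**Lemma 1.** *Let $\mathcal B$ be an energy form on $V$, and let $c\in\mathcal D$. There is a convex function $\varphi$ on $c+\mathbb HV$ whose differential at each point $p\in\mathcal D$ of this coset is $g(p)=\mathcal B(f(p)-f(c),\cdot)$. If a $V$-loop has zero work, then $f(p_t)-f(p_{t-1})\in\ker\mathcal B$ for all $t$. The subspace $\ker\mathcal B$ is $f$-closed.*

*Proof.* Summation by parts turns (3) into $\sum_t g(p_t)(p_t-p_{t+1})$. Hence $g$ selects subgradients of a finite convex function $\varphi$. For small $h\in\mathbb HV$,
$$g(p)(h)\le\varphi(p+h)-\varphi(p)\le g(p+h)(h),$$
so continuity of $g$ gives differentiability. Now
$$\Lambda_{\mathcal B}(p)=\sum_t\big[\varphi(p_{t+1})-\varphi(p_t)-g(p_t)(p_{t+1}-p_t)\big]$$
is a sum of nonnegative terms. If it vanishes, each $g(p_t)$ is also a subgradient at $p_{t+1}$, and so equals $g(p_{t+1})$. Finally, if $p-q\in\mathbb H\ker\mathcal B$, then the loop $(p,q)$ has zero work, whence $f(p)-f(q)\in\ker\mathcal B$. ∎

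**(d) ⇒ (a).** Suppose that $\mathbf x(0),\dots,\mathbf x(L)=\mathbf x(0)$ is a cycle. We show by induction on $k$ that $z_i(t)=x_i(t)-x_i(0)$ lies in $V_k$ for all $i$ and $t$. For $k=r$ this is a contradiction.

The case $k=0$ is trivial. Assume the claim for $k$. Then $v_i(t)-v_i(0)\in\mathbb HV_k$. If neuron $i$ changes during the cycle, the potentials at which it changes form a $V_k$-loop $p^i$, and its successive states are the images of that loop under $f$. For a feedforward layer, the claim for $k+1$ follows at once.

For an energy layer with form $\mathcal B$, put
$$E=-\tfrac12\sum_{i,j}\mathcal B(z_i,w_{ij}z_j).$$
By (1) and $w_{ii}=0$, a change $\delta$ in neuron $i$ changes $E$ by $-\mathcal B(\delta,v_i(t)-v_i(0))$. Summing around the cycle gives $\sum_i\Lambda_{\mathcal B}(p^i)=0$. Every term is nonnegative, so every term vanishes. Lemma 1 gives the claim for $k+1$.

**(a) ⇒ (b)** is immediate.

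**(b) ⇒ (c).** The *double* of a network has two copies $i'$, $i''$ of each neuron, both with threshold $b_i$. Its weights are $w_{i'j''}=w_{i''j'}=w_{ij}$, and all others are zero. Order the primed neurons first. If $\mathbf x(t)$ is a synchronous orbit, one sweep of the double sends $(\mathbf x(2t),\mathbf x(2t+1))$ to $(\mathbf x(2t+2),\mathbf x(2t+3))$. An orbit of least period greater than two therefore gives a cycle.

### A.2. Realization of Loops and the Implication (c) ⇒ (d)

**Proposition 2.** *Suppose that $V\ne\{0\}$, that $\Delta(\mathbb HV)=V$, and that $V$ has no energy form. Given finitely many $V$-loops of a common length, some network has a synchronous periodic orbit along which the potentials of designated neurons run through those loops.*

This proposition gives (c) ⇒ (d). Start from $V_0=\mathbb H$, and let $V_k\ne\{0\}$ be $f$-closed.

- If $\Delta(\mathbb HV_k)\neq V_k$, take $V_{k+1}=\Delta(\mathbb HV_k)$. It is $f$-closed because $\Delta$ preserves inclusions.
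- Otherwise, there is a $V_k$-loop $(p,q,q)$ with $f(p)\ne f(q)$. By (c) it cannot be realized, so $V_k$ has an energy form. Take its kernel as $V_{k+1}$, which is $f$-closed by Lemma 1.

The dimension drops at each step, so the process ends with an energy flag.

We now prove the proposition. Write $U=\mathbb HV$.

**Good cosets.** Call a coset $Q$ of $U$ *good* if $\mathcal D\cap Q$ is dense in $Q$. For a countable dense set $U_0\subset U$, Baire's theorem shows that $\bigcap_{u\in U_0}(\mathcal D-u)$ is dense in $\mathbb H$. Each of its points lies in a good coset. Any $V$-loop can therefore be moved into a good coset by an arbitrarily small translation. By continuity of $f$,
$$V=\operatorname{span}\{f(p)-f(q):p,q\in\mathcal D\text{ lie in a common good coset}\}. \tag{4}$$

**The period.** Every nonzero invariant form on $V$ gives negative work to some loop. By compactness, finitely many loops suffice for all forms of norm one. Repeating an entry of a loop does not change its work. We can thus fix an even $T\ge4$, divisible by the given length, such that
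$$\text{every nonzero invariant form gives negative work to some }V\text{-loop of length }T/2. \tag{5}$$

**The linear system.** Let $X\subset V^{\mathbb Z_T}$ and $Z\subset U^{\mathbb Z_T}$ be the spaces of sequences with sum zero. Weights act entrywise, and the products $wx$ with $x\in X$ span $Z$. Let $\pi$ denote subtraction of the time average. For a $V$-loop $p$ of length $T$, put
$$x(p)=\pi\big((f(p_{t-1}))_t\big)\in X,\qquad z(p)=\pi\big((p_t)_t\big)\in Z.$$
Loops $p^1,\dots,p^N$ are the potentials along a synchronous periodic orbit as soon as
$$\sum_j w_{ij}\,x(p^j)=z(p^i)\quad\text{for all }i, \tag{6}$$
because thresholds can supply the time averages.

Let $\mathcal K$ be the finite-dimensional space of bilinear forms $K:X\times Z\to\mathbb R$ satisfying
$$K(x,wx')=-K(x',\tau(w)x).$$
The next lemma shows that these forms are the only obstructions to solving (6).

**Lemma 2.** *Let $x_1,\dots,x_m$ span $X$, and let $z_1,\dots,z_m\in Z$ satisfy $\sum_aK(x_a,z_a)=0$ for every $K\in\mathcal K$. List each pair $(x_a,z_a)$ three times. For the resulting list there are weights with $w_{ij}=\tau(w_{ji})$, $w_{ii}=0$, and $\sum_jw_{ij}x_j=z_i$.*

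*Proof.* The left-hand sides depend linearly on $(w_{ij})_{i<j}$. A tuple of functionals $y_i\in Z^*$ annihilates the range of this linear map exactly when
$$y_i(wx_j)+y_j(\tau(w)x_i)=0\qquad(i\ne j,\ w\in\mathbb H). \tag{7}$$
It suffices to show that (7) implies $\sum_iy_i(z_i)=0$.

If $i$ and $i'$ are copies of the same pair, then $y_i-y_{i'}$ vanishes on $wx_j$ for all $j\notin\{i,i'\}$. These products span $Z$, so $y_i=y_{i'}$. We may therefore index the functionals by $a$, and (7) holds for all pairs $a,b$, including $a=b$.

If $\sum_a\alpha_ax_a=0$, then (7) shows that $\sum_a\alpha_ay_a$ vanishes on every $wx_b$, and hence on $Z$. So $K(x_a,\cdot)=y_a$ defines a form $K\in\mathcal K$. Then $\sum_iy_i(z_i)=3\sum_aK(x_a,z_a)=0$. ∎

Define $\omega(p)\in\mathcal K^*$ by $\omega(p)(K)=K(x(p),z(p))$. We must find loops whose vectors $\omega(p)$ add up to exactly zero.

Let $\delta_s$ be the indicator of time $s$. For $x\in V$ and $u\in U$, put $K_{s,t}(x,u)=K(\pi(x\delta_s),\pi(u\delta_t))$. Then
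$$\sum_sK_{s,t}=0,\qquad K_{s,t}(x,wy)=-K_{t,s}(y,\tau(w)x). \tag{8}$$
For any $c\in\mathcal D$ in the coset of $p$,
$$\omega(p)(K)=\sum_{s,t}K_{s+1,t}\big(f(p_s)-f(c),\,p_t-c\big). \tag{9}$$

**Lemma 3.** *If $\omega(\cdot)(K)$ is constant along every continuous path of $V$-loops of length $T$, then $K=0$.*

*Proof.* Fix a good coset $Q$, a point $c\in\mathcal D\cap Q$, and times $s\ne t$. Let $h\in U$ be so small that the segment $[c,c+h]$ lies in $\mathcal D$. Set all entries of a loop equal to $c$, except $p_s=q\in\mathcal D\cap Q$, and move $p_t$ from $c$ to $c+h$. The change in (9) is zero for every $q$. Subtracting the change for $q=c$ gives
$$K_{s+1,t}\big(f(q)-f(c),h\big)+K_{t+1,s}\big(f(c+h)-f(c),q-c\big)=0.$$
The first term is bounded in $q$. The second is linear in $q-c$, which ranges over a dense subset of $U$. Hence both vanish. By (4), $K_{s+1,t}=0$ whenever $s\ne t$. The case $s=t$ follows from (8). ∎

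**Lemma 4.** *If $\omega(p)(K)\ge0$ for every $V$-loop $p$ of length $T$, then $K=0$.*

*Proof.* *Step 1: reduction to shift-invariant forms.* The average of $K$ over simultaneous time shifts of its arguments belongs to $\mathcal K$ and satisfies the same hypothesis. If that average is zero, then $\omega(\cdot)(K)$ vanishes identically, and $K=0$ by Lemma 3. We may therefore assume $K_{s,t}=K_{s-t}$. We regard each $K_k$ as a linear map $V\to U^*$.

*Step 2: one large potential.* Fix a good coset $Q$, a point $c\in\mathcal D\cap Q$, and $u\in U$. Let $F_Q=f(\mathcal D\cap Q)-f(c)$. In (9), keep $p_s$ fixed for $s\ne0$, and take $p_0=c+\nu u+O(1)$ in $\mathcal D\cap Q$. Divide by $\nu$ and let $\nu\to\infty$. Since $f$ is bounded and the other entries are arbitrary,
$$\sup_{x\in F_Q}K_1(x,u)+\sum_{k\ne1}\inf_{x\in F_Q}K_k(x,u)\ge0.$$

Add the same inequality for $-u$. Then sum over finitely many good cosets whose sets $F_Q$ together span $V$, which is possible by (4). Let $C$ be the closed convex hull of the Minkowski sum $\sum_Q(F_Q-F_Q)$. It is a compact symmetric convex set with nonempty interior in $V$, and
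$$h_1(u)\ge\sum_{k\ne1}h_k(u),\qquad\text{where } h_k(u)=\max_{x\in C}K_k(x,u)\ge0. \tag{10}$$
The function $h_k$ is the support function of $K_kC$.

*Step 3: $h_1=h_{-1}$.* Put $M=K_1$ and $M'=-K_{-1}$. Since $-1\ne1$ in $\mathbb Z_T$, (10) gives $M'C\subseteq MC$, so $\operatorname{im}M'\subseteq\operatorname{im}M$. By (8),
$$M(x,wy)=M'(y,\tau(w)x). \tag{11}$$
Thus $y\in\ker M'$ if and only if $\operatorname{im}M$ annihilates $\mathbb Hy$. Likewise, $y\in\ker M$ if and only if $\operatorname{im}M'$ annihilates $\mathbb Hy$. It follows that $\ker M'\subseteq\ker M$. Comparing ranks shows that $M$ and $M'$ have the same image and the same kernel.

If $M=0$, there is nothing more to prove in this step. Otherwise, $R=M^{-1}M'$ is an automorphism of $\bar V=V/\ker M$ that maps the image $\bar C$ of $C$ into itself. In particular, its powers are bounded. By (11), the forms $\beta_w(x,y)=M(x,wy)$ are well defined on $\bar V\times\bar V$ and satisfy
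$$\beta_w(x,y)=\beta_{\tau(w)}(Ry,x)=\beta_w(Rx,Ry).$$
If $R^\nu x\to0$, then $\beta_w(x,y)=\lim_\nu\beta_w(R^\nu x,R^\nu y)=0$ for all $w$ and $y$, so $x=0$ in $\bar V$. Hence $R$ has no complex eigenvalue of modulus less than one, and $|\det R|\ge1$. Comparing volumes gives $R\bar C=\bar C$. Therefore $M'C=MC$, that is, $h_{-1}=h_1$.

*Step 4: conclusion.* Now (10) forces $K_k=0$ for $k\neq\pm1$. Since $\sum_kK_k=0$, we have $M'=M$, and (11) says that $M$ is an invariant form on $V$. Formula (9) becomes
$$\omega(p)(K)=\sum_tM\big(f(p_t)-f(p_{t-2}),\,p_t-c\big).$$
Take the odd entries of $p$ to be constant. The right-hand side is then the work of an arbitrary $V$-loop of length $T/2$. By (5), $M=0$. ∎

A neuron can be used only an integer number of times, so a convex combination of the vectors $\omega(p)$ is not enough. The next lemma gives exact cancellation. It is related to the fact that sums of non-flat continua have interior (Banakh et al., 2019).

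**Lemma 5.** *Let $\Omega\subseteq\mathbb R^d$ lie in no closed half-space bounded by a hyperplane through the origin. Suppose that the differences $\gamma(1)-\gamma(0)$, over continuous paths $\gamma$ in $\Omega$, span $\mathbb R^d$. Then every vector is a finite sum of elements of $\Omega$, with repetitions allowed.*

*Proof.* Let $G$ be the set of such sums, including the empty sum. By separation, $\Omega$ generates $\mathbb R^d$ as a convex cone, and hence so does a finite subset of $\Omega$. Rounding coefficients shows that every vector lies within a fixed distance $\rho$ of $G$. Since $G+G\subseteq G$, it suffices to find a closed ball of radius $\rho$ in $G$.

Choose paths $\gamma_1,\dots,\gamma_d$ whose endpoint differences form a basis, and use it as the coordinate basis. Fix an integer $m$. For $s=k+\theta$ with $k\in\{0,\dots,m-1\}$ and $\theta\in[0,1]$, put
$$g_j(s)=k\gamma_j(1)+\gamma_j(\theta)+(m-1-k)\gamma_j(0)\in G.$$
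This is continuous on $[0,m]$. For $\mathbf s\in[0,m]^d$,
$$\sum_jg_j(s_j)=m\sum_j\gamma_j(0)+\mathbf s+\epsilon(\mathbf s),$$
where $\epsilon$ is continuous and $\|\epsilon\|_\infty\le\kappa$ for a constant $\kappa$ independent of $m$.

For $\mathbf y\in[\kappa,m-\kappa]^d$, Brouwer's theorem gives a fixed point of $\mathbf s\mapsto\mathbf y-\epsilon(\mathbf s)$ in $[0,m]^d$. So $G$ contains a cube of side $m-2\kappa$, and $m$ is arbitrary. ∎

*Proof of Proposition 2.* Repeat the given loops to length $T$. Add finitely many loops so that the vectors $x(p)$ span $X$. Loops that are constant except at one time suffice, because $\Delta(U)=V$.

By Lemmas 3 and 4, the set of all $\omega(p)$ in $\mathcal K^*$ satisfies the hypotheses of Lemma 5. We can therefore add finitely many more loops so that the sum of $\omega(p)$ over the whole list is zero. Lemma 2 now solves (6). ∎

### A.3. Multistate Activations and Condition (e)

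For finite $\mathcal S$, (a) implies (e). Assume (e). By the construction of the flag in A.2, it suffices to find an energy form on each $V\neq\{0\}$ with $\Delta(U)=V$, where $U=\mathbb HV$.

**Walls.** The set $\Gamma=\mathbb H\setminus\mathcal D$ is closed, semialgebraic, and nowhere dense. By semialgebraic stratification (Bochnak et al., 1998, Chapter 9), it is a smooth hypersurface outside a closed semialgebraic set $\Gamma_0$ of codimension at least two in $\mathbb H$.

Near a point $a\in\Gamma\setminus\Gamma_0$, the function $f$ takes constant values $s^+$ and $s^-$ on the two sides of $\Gamma$. Choose a functional $n$ whose kernel is the tangent space and which is positive toward the side of $s^+$. If $u=s^+-s^-\ne0$, we call $e=(a,n,u)$ a *wall*. Let $\mathcal E$ be the set of walls with $n|_U\ne0$. Crossing such a wall in a direction from $U$ shows that $u_e\in V$.

Let $p,q\in\mathcal D$ with $0\ne p-q\in U$. Apply Sard's theorem to the projection along $p-q$. After a small generic translation, which leaves $f(p)$ and $f(q)$ unchanged, the segment $[q,p]$ avoids $\Gamma_0$ and meets $\Gamma$ transversally. Hence
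$$f(p)-f(q)=\sum_e\operatorname{sgn}\big(n_e(p-q)\big)\,u_e, \tag{12}$$
a finite sum over walls in $\mathcal E$. In particular, the vectors $u_e$ span $V$.

**Small networks.** Put $J_{ee'}(w)=n_e(wu_{e'})$. We claim that for all walls $e_1,\dots,e_m$, with repetitions allowed, and all network weights $w_{ij}$, there is $\sigma\in\{\pm1\}^m$ such that
$$\sigma_i\sum_jJ_{e_ie_j}(w_{ij})\,\sigma_j\ge0\quad\text{for all }i. \tag{13}$$
To see this, use the weights $\varepsilon w_{ij}$ and the thresholds
$$b_i=a_i-\frac\varepsilon2\sum_jw_{ij}(s_j^++s_j^-)+O(\varepsilon^2).$$
Choose the last term so that the potentials in all the finitely many states lie in $\mathcal D$. For small $\varepsilon$, a stationary state has $x_i=s_i^{\sigma_i}$ for some signs $\sigma_i$, and
$$v_i=a_i+\frac\varepsilon2\sum_j\sigma_jw_{ij}u_{e_j}+O(\varepsilon^2).$$
If the $i$th inequality in (13) failed, $v_i$ would lie on the wrong side of its wall. So (e) implies the claim.

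For $m=2$, (13) gives
$$J_{ee'}(w)\,J_{e'e}(\tau(w))\ge0. \tag{14}$$
For a ring of $m\ge3$ neurons with $w_{i,i-1}=w_i$, put $F_i=J_{e_ie_{i-1}}(w_i)$ and $G_i=J_{e_{i-1}e_i}(\tau(w_i))$. Then
$$\prod_i|F_i|\le\prod_i|G_i|. \tag{15}$$
Otherwise, we could multiply the $w_i$ by nonzero real numbers so that $|F_i|>|G_{i+1}|$ for all $i$ and $\prod_iF_i<0$. Then (13) would give $\sigma_i\sigma_{i-1}F_i>0$ for all $i$, which is impossible.

**Construction of the form.** Draw an arrow $e'\to e$ in $\mathcal E$ when $J_{ee'}\neq0$. Every wall in $\mathcal E$ has an incoming arrow, because the products $wu_{e'}$ span $U$.

Let $P(e)$ be the set of walls with a path of positive length to $e$. Let $N(e)$ be the span of the normals of the walls in $P(e)\cup\{e\}$. A wall $e'$ belongs to $P(e)$ exactly when $N(e)$ does not annihilate $\mathbb Hu_{e'}$. Thus $N(e)$ determines $P(e)$.

Choose $e_0$ minimizing $\dim N(e_0)$, and put $\mathcal E_0=P(e_0)$. For $e\in\mathcal E_0$ we have $N(e)\subseteq N(e_0)$, so equality holds and $P(e)=\mathcal E_0$. Therefore $\mathcal E_0$ is nonempty and strongly connected, and no arrow enters it from outside.

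Every arrow in $\mathcal E_0$ lies on a closed path, which we may repeat to have length at least three. By (15), the reverse arrow is also present. Two nonzero linear functionals whose product is nonnegative are positive multiples of one another. So, for each arrow in $\mathcal E_0$, (14) gives
$$J_{ee'}=\rho_{ee'}\,J_{e'e}\circ\tau,\qquad \rho_{ee'}=1/\rho_{e'e}>0.$$
Applying (15) in both directions shows that the product of these factors around each closed path is one. As in Kolmogorov's reversibility criterion, there are then numbers $\mu_e>0$ on $\mathcal E_0$ with $\mu_e\rho_{ee'}=\mu_{e'}$. Put $\mu_e=0$ outside $\mathcal E_0$. Since no arrow enters $\mathcal E_0$,
$$\mu_e\,n_e(wu_{e'})=\mu_{e'}\,n_{e'}(\tau(w)u_e)\qquad\text{for all }e,e'\in\mathcal E.$$

As in Lemma 2, this identity shows that $\mathcal B(u_e,\cdot)=\mu_en_e|_U$ respects all linear relations among the $u_e$. It therefore defines a nonzero invariant form on $V$. By (12),
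$$\mathcal B\big(f(p)-f(q),p-q\big)=\sum_e\mu_e\,|n_e(p-q)|\ge0.$$

We now use the theorem of Saks and Yu (2005; see also Ashlagi et al., 2010): *a monotone map with finite range on a convex subset of a finite-dimensional space is cyclically monotone.* On a good coset, extend $p\mapsto\mathcal B(f(p)-f(c),\cdot)$ to the whole coset by choosing limit values. The extension is monotone and has finite range, so all loops in good cosets have nonnegative work.

Any other loop can be translated into a good coset without changing its work, because $f$ is locally constant. Hence $\mathcal B$ is an energy form. This completes the proof of Theorem 1. ∎

### A.4. Proof of Theorem 2

Fullness means that $\Delta(\mathbb H)=\mathbb H$. By Proposition 1 and Lemma 1, (I) holds exactly when $\mathbb H$ has an energy form. If it has none, Proposition 2 with $V=\mathbb H$ gives (II).

If it has an energy form $\mathcal B$, apply the first induction step of A.1 to the double of a network. This shows that $x_i(t+2)-x_i(t)\in\ker\mathcal B$ along every synchronous periodic orbit. By fullness, there are states with $s-s'\notin\ker\mathcal B$. The periodic sequence $(s,s',s')$ is then never realized, so (II) fails.

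It remains to remove the thresholds in case (II). Realize sequences $(s,s',s')$ whose differences $s-s'$ span $\mathbb H$, and pass to the double. We obtain a network with thresholds $b_i$ and a trajectory that repeats after $L\ge3$ sweeps. If $\mathbf y(t)$ is its state after sweep $t$, the differences $y_i(t)-y_i(t')$ span $\mathbb H$.

Choose $c_1,\dots,c_d\in\mathcal D$ such that the $f(c_k)$ form a basis of $\mathbb H$. For each pair $a=(k,t)$ with $1\le k\le d$ and $1\le t\le L$, add a neuron in state $s_a=f(c_k)$. It is updated once per period, just after sweep $t$. We seek Hermitian weights involving the new neurons such that
$$\sum_aw_{ia}s_a=b_i,\qquad \sum_i\tau(w_{ia})\,y_i(t)+\sum_{a'\ne a}w_{aa'}s_{a'}=c_k\quad\text{for }a=(k,t). \tag{16}$$
With these weights, the new neurons keep their states and supply the thresholds of the old ones.

The left-hand sides of (16) define a linear map, which we show is onto. Suppose that functionals $\zeta_i$ and $\eta_a$ annihilate its range. Then, for all $w$,
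$$\eta_a(ws_{a'})+\eta_{a'}(\tau(w)s_a)=0\quad(a\ne a'),\qquad \zeta_i(ws_a)+\eta_a(\tau(w)y_i(t))=0.$$
Since $L\ge3$, the first identity shows, as in Lemma 2, that $\eta_{(k,t)}$ does not depend on $t$. The second, with $w=1$, then shows that it vanishes on every difference $y_i(t)-y_i(t')$. So all $\eta_a$ are zero, and consequently all $\zeta_i$ are zero.

Thus (16) is solvable, and the enlarged threshold-free network has the required periodic trajectory. ∎
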